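# Real-Time Inference for Cox Proportional Hazards Models: The Optimal Tradeoff between Memory and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass methods for the Cox model assume that a subject's follow-up is complete when the record arrives. In a registry or trial, entry is seen first and the outcome much later. We determine, up to logarithmic factors, how much memory Cox regression needs on such a stream. Suppose that $N$ subjects are reported in $K$ calendar batches, the baseline hazard is bounded but otherwise unrestricted, and $m$ bits are carried between batches. For $m$ at least polylogarithmic, the minimax error is

$$N^{-1/2}\max\left\{1,\ \frac{\min(K,N^{1/4})}{m}\right\}^{1/2}.$$

When records arrive one at a time, root-$N$ estimation therefore requires about $N^{1/4}$ bits, and the best rate with polylogarithmic memory is $N^{-3/8}$. Above the threshold, a one-pass estimator is asymptotically equivalent to the pooled partial likelihood estimator at any requested date, with valid standard errors. It needs no smoothness of the hazard, entry or censoring distributions. The lower bound holds for every randomized algorithm under a correctly specified model with i.i.d. subjects.

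## 1. Introduction

The purpose of online survival analysis is to keep an estimate current without keeping the data. The pooled Cox (1972) estimator sets the standard, but its risk sets link every subject to every other. Hu et al. (2026) address this with COLSA, which approximates a smooth log-baseline hazard by a growing polynomial sieve and renews a quadratic summary of the likelihood. Each subject appears in one batch, with final outcome attached.

A live registry works differently. A transplant is recorded today, and the graft fails years later. A method that reads each subject once must either wait for follow-up to end or discard all later follow-up. Real-time inference has to use the time at risk of subjects whose outcomes are pending, and these may be a constant fraction of the sample.

We ask whether this is possible with small memory, and obtain three results.

1. **Oracle efficiency is attainable.** About $\min(K,N^{1/4})$ bits suffice to match the pooled Cox estimator computed from all follow-up accrued to date.
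2. **This much memory is necessary.** Below the threshold, even the root-$N$ rate is lost. On the same model, completed records in i.i.d. order permit root-$N$ estimation with polylogarithmic memory, so the cost comes from calendar-order reporting.
3. **The whole tradeoff is determined.** For a record-by-record stream, $m$ bits give an effective sample size of $\min(N,mN^{3/4})$, up to logarithms.

The exponent has a simple source. Divide the plane of entry date and follow-up time into squares of side $h$. A square contains about $Nh^2$ failures, so its relative sampling noise is $(Nh^2)^{-1/2}$. Dropouts change its risk set by a relative amount $h$. The two are equal at $h=N^{-1/4}$, and about $1/h$ squares receive records at any date. We show that a few stored numbers per such square are enough, and that no algorithm does substantially better.

## 2. Related Work

**Online Learning for Survival Outcomes.** Wu et al. (2021) update a piecewise-constant hazard model. COLSA combines renewable estimation (Luo & Song, 2020) with the growing bases of Quan & Lin (2024). It assumes smoothness of order at least two and stores order $N^{0.4}$ numbers at its recommended setting. Mini-batch partial likelihood needs no smoothness and is root-$N$ consistent at a fixed batch size (Tarkhan & Simon, 2024; Zeng et al., 2026). Iashchinskaia & Gladin (2026) obtain sublinear auxiliary state by grouping risk sets, given stochastic access to the data. All of these methods use completed records.

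**Staggered Entry.** The full-data theory in calendar time is due to Sellke & Siegmund (1983) and Bilias et al. (1997). Fernandez et al. (2024) apply online convex optimization to a parametric hazard, with losses that sum over current subjects. Xu et al. (2026) point out that streaming survival methods assume immediate outcomes. They update the partial likelihood by monitoring every pending subject, which takes linear memory. We know of no earlier efficient estimator with sublinear memory, or memory lower bound, for the semiparametric model in this setting.

**Inference under Memory Constraints.** Quan & Lin (2024) prove memory lower bounds for estimating a whole function. Our target has fixed dimension. Treating memory states as messages is standard (Alon et al., 1999; Dagan & Shamir, 2018). We reduce survival estimation to the correlation problem of Hadar et al. (2019), whose inequality builds on Liu et al. (2017). Our estimator draws on the Lexis diagram (Keiding, 1990), Breslow's (1974) hazard estimator and the martingale methods of Andersen & Gill (1982). Its low-memory version samples cohorts, in the spirit of Prentice (1986).

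## 3. Methodology

### 3.1. Problem Formulation

Calendar time is scaled to $(0,1]$, and time since entry is called *age*. There are $N$ i.i.d. subjects with entry date $E\in(0,1)$, covariate $X\in\mathbb R^d$, failure age $T$ and censoring age $C>0$. The hazard of $T$ is

$$\lambda(t\mid X)=\lambda_0(t)\exp(X^\top\beta_0),\qquad \Lambda_0(t)=\int_0^t\lambda_0(u)\,du.$$

Put $Y=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$. Subjects are numbered in order of entry, with ties broken at random. Subject $i$ produces two records:

- an **entry record** $(i,E_i,X_i)$ at date $E_i$;
- an **exit record** $(i,E_i,X_i,Y_i,\Delta_i)$ at date $E_i+Y_i$.

For finite $K$, batch $k$ consists of the records dated in $((k-1)/K,k/K]$. For $K=\infty$, each record is its own batch, in date order, with ties ordered by subject number.

An **$m$-bit algorithm** knows $N$ and $K$ and has a state in $\{0,1\}^m$. Its next state is any measurable function of the current state, the batch, the batch's date and an independent random seed. Its estimate at date $a$ is a function of the state, $a$ and the seed. For finite $K$, the date $a$ is the end of a batch.

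At date $a$, the follow-up of subject $i$ is $Y_i^a=\min\{Y_i,(a-E_i)_+\}$. Write

$$I_i(t)=\mathbf 1(Y_i^a\ge t),\qquad D_i(t)=\mathbf 1\{T_i\le \min(t,Y_i^a)\}.$$

The **oracle** $\hat\beta_{\rm Cox}$ maximizes the pooled partial likelihood of these data.

### 3.2. Cohorts and Cells

Set

$$\mu=\min(K,N^{1/4}),\qquad \vartheta=\lceil(\log N)^{1/3}\rceil,\qquad M=\min\{\vartheta^2K,\lceil N^{1/4}\rceil\},$$

$$h=1/M,\qquad n=\lceil N/M\rceil,\qquad \gamma=\vartheta h .$$

We say there are *few batches* if $M<\lceil N^{1/4}\rceil$, and *many batches* otherwise.

Assign subject $i$ to the **cohort** with label $\lfloor(i-1)/n\rfloor+\lfloor ME_i\rfloor\in\{0,\dots,2M-1\}$. Both summands are nondecreasing in $i$. Hence cohort $j$ has at most $n$ members, and they share one value $\iota_j$ of $\lfloor ME_i\rfloor$.

The **cell** $c=(j,k)$ is cohort $j$ during the age bin $(kh,(k+1)h]$, for $0\le k<M$. Its exit records arrive during its *lifetime* $((\iota_j+k)h,(\iota_j+k+2)h)$. Each cohort therefore has at most two open cells at any date. A cell is **usable** if its lifetime has ended by date $a$ and, when there are few batches, lies within one batch.

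Let $\mathcal R_c$ be the members of the cohort with $Y_i^a>kh$, and let $R_c=|\mathcal R_c|$. Let $G_c$ count those whose follow-up ends in the bin, and $D_c$ those who fail in it. Define

$$w_c=\left(1-\frac{G_c}{\gamma R_c}\right)_+$$

for usable cells with $R_c>0$, and $w_c=0$ otherwise. These weights remove cells with unusually many exits. Terms of weight zero are omitted throughout.

### 3.3. Completed Event Sums

Let $\tilde X=(1,X^\top)^\top$. For $z=(z^0,z^1)\in\mathbb R\times\mathbb R^d$ and $e\in\mathbb R^d$, put $L_ez=z^1-ez^0$. Suppressing the argument $\beta$, define

$$S_c=\sum_{i\in\mathcal R_c}\tilde X_ie^{X_i^\top\beta},\qquad Q_c(t)=\sum_{i\in\mathcal R_c,\ Y_i\le t}\tilde X_ie^{X_i^\top\beta},\qquad F_c(t)=\frac{Q_c(t)}{S_c^0-Q_c^0(t)}.$$

The **completed event sum** of a usable cell is

$$A_c=\sum_{i\in\mathcal R_c}\int_{(kh,(k+1)h]}\{\tilde X_i+F_c(t-)\}\,dD_i(t).$$

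The term $F_c$ restores the expected contribution of subjects who have left. While anyone remains at risk,

$$\sum_{i\in\mathcal R_c}I_i(t)e^{X_i^\top\beta}\{\tilde X_i+F_c(t-)\}=S_c. \tag{1}$$

The right side does not depend on $t$. This is why the shape of $\lambda_0$ within the bin will not matter.

With few batches, $A_c$ is computed inside one batch and we set $\hat A_c=A_c$. With many batches, the cell's records arrive out of age order, so we estimate $A_c$ by **random probes**. Split the bin into $M^2$ windows of length $h^3$. Let $D_c(u)$ count the cell's failures in $(u,u+h^3]$. When the cell opens, draw $\vartheta^3$ left endpoints $u_l$ independently and uniformly, and set

$$\hat A_c=\sum_{i\in\mathcal R_c}\int_{(kh,(k+1)h]}\tilde X_i\,dD_i(t)+\frac{M^2}{\vartheta^3}\sum_{l=1}^{\vartheta^3}F_c(u_l)D_c(u_l).$$

Both $Q_c(u_l)$ and $D_c(u_l)$ are running sums, so arrival order is irrelevant.

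### 3.4. The Online Estimator

The algorithm tracks $J$ cohort labels, in one of two modes.

- **Pooled mode** ($J=2M$): all cohorts are tracked and form one stratum.
- **Sampled mode** ($J<2M$): the labels are drawn uniformly without replacement, and each tracked cohort is its own stratum.

A **group** $g$ consists of the cells of one stratum in one age bin. The estimating function is

$$\Psi(\beta)=\sum_gL_{e_g}\sum_{c\in g}w_c\hat A_c,\qquad e_g=\frac{\sum_{c\in g}w_cS_c^1}{\sum_{c\in g}w_cS_c^0}. \tag{2}$$

All sums are maintained at a tensor grid of $O(\log^dN)$ Chebyshev nodes in $\mathcal B=[-b-1,b+1]^d$, with $b$ from (C1) below. Let $\tilde\Psi$ interpolate the computed values. The estimator $\tilde\beta$ minimizes $\|\tilde\Psi\|$ over $\mathcal B$. In pooled mode, the information estimate $\tilde{\mathcal I}$ has $l$-th column

$$N^{-1/2}\{\tilde\Psi(\tilde\beta)-\tilde\Psi(\tilde\beta+N^{-1/2}\mathbf e_l)\}.$$

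Lemma B.1 shows that the state takes at most $C_0J\log^{d+2}N$ bits for a constant $C_0$. Given $m$ bits, we choose

$$J=\min\{2M,\lfloor m/(C_0\log^{d+2}N)\rfloor\}.$$

The analysis date need not be known in advance. Appendix A lists the updates.

## 4. Theoretical Guarantees

### 4.1. Regularity Conditions

Fix $d\ge1$, $b\ge1$, $\bar\lambda\ge2$ and $\kappa>0$. Let $\mathcal P_a$ be the class of Cox models satisfying the following conditions.

(C1) $\beta_0\in[-b,b]^d$ and $\|X\|\le1$.

(C2) $\lambda_0$ is measurable and $0\le\lambda_0\le\bar\lambda$.

(C3) $T$ is independent of $(E,C)$ given $X$.

(C4) For some $t_0\in(0,1]$, the matrix $\Sigma=\mathbb E[I(t_0)\operatorname{Var}\{X\mid E,I(t_0)\}]$ satisfies $\Lambda_0(t_0)\Sigma\succeq\kappa\,\mathrm{Id}$.

Condition (C4) asks for enough follow-up by date $a$, and for covariates that vary among subjects entering together. The joint law of $(E,X,C)$ is otherwise arbitrary and may have atoms. The efficient information $\mathcal I$ at date $a$ is the usual matrix given by

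$$v^\top\mathcal Iv=\int_0^1\min_z\mathbb E\big[I(t)e^{X^\top\beta_0}(v^\top X-z)^2\big]\lambda_0(t)\,dt.$$

### 4.2. Main Results

The first two theorems hold as $N\to\infty$ along any sequence of $m$, $K$, $a$ and $P\in\mathcal P_a$. They are therefore uniform over the class.

**Theorem 4.1** (Convergence Rate). *If $m\ge\log^{d+3}N$, then $\tilde\beta$ is computed by an $m$-bit algorithm and*

$$\|\tilde\beta-\beta_0\|=O_p\left(N^{-1/2}\max\Big\{1,\frac{\mu\log^{d+3}N}{m}\Big\}^{1/2}\right).$$

**Theorem 4.2** (Oracle Efficiency and Inference). *If $m\ge\mu\log^{d+3}N$, then*

$$\sqrt N(\tilde\beta-\hat\beta_{\rm Cox})\xrightarrow{p}0,\qquad (N\mathcal I)^{1/2}(\tilde\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),\qquad \tilde{\mathcal I}-\mathcal I\xrightarrow{p}0 .$$

**Theorem 4.3** (Memory Lower Bound). *There are constants $\kappa_d,c_*>0$, depending only on $d$, with the following property. Let $\kappa\le\kappa_d$ and let $N$ be large. For every $K\in\{1,2,\dots,\infty\}$, every $m\ge1$ and every $m$-bit algorithm with output $\check\beta$ at date $1$,*

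$$\sup_{P\in\mathcal P_1}P\left(\|\check\beta-\beta_0\|\ge c_*N^{-1/2}\max\Big\{1,\frac{\mu}{m\log^2N}\Big\}^{1/2}\right)\ge\frac13 .$$

**Remark (The Tradeoff).** Up to logarithmic factors, the theorems give the following values.

| Reporting | Bits needed for the root-$N$ rate, and enough for efficiency | Minimax error below that threshold |
|---|---|---|
| $K\le N^{1/4}$ | $K$ | $\sqrt{K/(mN)}$ |
| $K\ge N^{1/4}$, including $K=\infty$ | $N^{1/4}$ | $m^{-1/2}N^{-3/8}$ |

**Remark (Completed Records).** If completed records instead arrive in i.i.d. order, $O(\log^{d+1}N)$ bits give the root-$N$ rate uniformly over $\mathcal P_a$. The estimator is the known mini-batch estimator with batches of size two (Appendix B.4). Theorem 4.3 thus separates the two kinds of stream on one and the same model.

## 5. Conclusion

Real-time Cox regression has a memory threshold of $\min(K,N^{1/4})$ bits, up to logarithms. Above it, the pooled analysis can be reproduced to first order without storing pending subjects. Below it, the effective sample size is proportional to the memory.

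The results are asymptotic, and no experiments are reported. The logarithmic factor in the upper bound grows with $d$, so the construction is intended for a small number of covariates. The lower bound uses bounded hazards that switch on and off, and censoring that depends on entry date. It does not determine the threshold over a fixed smoothness ball of log-hazards, which remains open.

## A. Algorithm

The following steps are run for the tracked cohorts, at every Chebyshev node.

1. **At an entry,** add $1$ to the cohort's count and $\tilde X_ie^{X_i^\top\beta}$ to its risk sum.
2. **At an exit,** update the cell's exit count, exit sum and failure sum. With many batches, also update each $Q_c(u_l)$ and $D_c(u_l)$.
3. **When the date reaches the end of a cell's lifetime,** the cohort's count and risk sum equal $R_c$ and $S_c$. Compute $w_c$ and, if it is positive, $\hat A_c$.
   - In pooled mode, add $w_cS_c$ and $w_c\hat A_c$ to two accumulators for the age bin.
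   - In sampled mode, add the cell's term in (2) to a single accumulator.
   - Subtract the cell's exit count and exit sum from the cohort totals, and erase the cell.
4. **At a query,** evaluate (2) at the nodes, interpolate and minimize.

## B. Proof of Main Theorems

Constants in $\lesssim$ depend only on $(d,b,\bar\lambda,\kappa)$, and $N$ is large.

### B.1. Technical Lemmas for the Estimator

Put $N_*=Jn$, an upper bound on the number of tracked subjects. We use

$$J\to\infty,\qquad \gamma\le1/\vartheta\le1/2,\qquad M^3\lesssim n,\qquad JM\lesssim\sqrt{N_*}.$$

Also, $e^{X^\top\beta}$ is bounded above and away from zero on $\mathcal B$.

**Lemma B.1** (Finite precision). *The algorithm can be run with $O(J\log^{d+2}N)$ bits so that $\sup_{\mathcal B}\|\tilde\Psi-\Psi\|\le1$.*

*Proof.* For complex $\beta$ with $\|\operatorname{Im}\beta\|\le1$, we have $\operatorname{Re}e^{X^\top\beta}\ge\cos(1)e^{X^\top\operatorname{Re}\beta}$. So $\Psi$ is analytic and bounded by $N^{O(1)}$ on a fixed complex neighborhood of $\mathcal B$. Degree-$p$ Chebyshev interpolation of such a function in one coordinate has error $N^{O(1)}\varrho^{-p}$ for a fixed $\varrho>1$, and has Lebesgue constant $O(\log p)$ (Trefethen, 2013, Theorems 8.2 and 15.2). Interpolating one coordinate at a time, $p=O(\log N)$ gives error at most $1/2$.

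Every stored quantity is a sum of $N^{O(1)}$ terms of size $N^{O(1)}$. Counts are stored exactly, and a positive weight is at least $1/(\vartheta n)$. Every denominator used is therefore at least $N^{-O(1)}$. Hence $O(\log N)$ binary digits give error $1/N$ at the nodes, and $o(1)$ after interpolation. Each node needs $O(\vartheta^3)=O(\log N)$ numbers per cohort. Pooled mode adds $O(M)=O(J)$ accumulators per node. ∎

For a stratum $s$, let $\bar X_s(t)$ and $V_s(t)$ be the mean and covariance of $X_i$ under weights $I_i(t)e^{X_i^\top\beta}$, $i\in s$. The stratified Cox score and information are

$$U(\beta)=\sum_s\sum_{i\in s}\int(X_i-\bar X_s)\,dD_i,\qquad H(\beta)=-\nabla U(\beta)=\sum_s\sum_{i\in s}\int V_s\,dD_i.$$

Let $\mathcal F_t$ be generated by all $(E_i,X_i,C_i)$, the tracked labels and the failures up to age $t$. By (C3),

$$\eta_i(t)=D_i(t)-\int_0^tI_i(u)e^{X_i^\top\beta_0}\lambda_0(u)\,du$$

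are orthogonal martingales, and $U(\beta_0)=\sum_s\sum_{i\in s}\int(X_i-\bar X_s)\,d\eta_i$.

We record three elementary facts. First, take nonnegative weight vectors $v\ne0$ and $v'$ on points of the unit ball. Their weighted means and covariances satisfy

$$\|e-e'\|+\|V-V'\|\lesssim\min\{1,\|v-v'\|_1/\|v\|_1\}. \tag{3}$$

Indeed, the normalized weights differ by at most $2\|v-v'\|_1/\|v\|_1$ in $\ell_1$. If $v'=0$, the bound holds with any bounded convention for $e'$ and $V'$.

Second, if $w_c>0$, fewer than $\gamma R_c\le R_c/2$ subjects leave the cell. Uniformly over $\mathcal B$ and the bin,

$$\|F_c\|+\|\nabla_\beta F_c\|+(\text{total variation of }F_c\text{ in }t)\lesssim\gamma. \tag{4}$$

Third, put $R_g=\sum_{c\in g}R_c$ and $\varepsilon_g=\sum_{c\in g}\{(1-w_c)R_c+G_c\}\le2R_g$. A usable cell has $(1-w_c)R_c\le G_c/\gamma$, and $\sum_cG_c\le N_*$. In each cohort, at most two cells with $R_c>0$ have not ended by date $a$. With few batches, at most $K=M/\vartheta^2$ more are cut by a batch boundary. So each cohort has at most $3/\gamma$ nonempty unusable cells, and

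$$h\sum_g\varepsilon_g\le5N_*/\vartheta. \tag{5}$$

**Lemma B.2** (Score approximation). *$\Psi(\beta_0)=U(\beta_0)+o_p(\sqrt{N_*})$.*

*Proof.* All quantities are evaluated at $\beta_0$. Empty cells and groups are ignored.

**Step 1: remove the probes.** Let $\Psi^A$ be (2) with $A_c$ in place of $\hat A_c$. The two differ only with many batches, where $n\le M^3$. Given $\mathcal F_0$, the count $D_c(u)$ is then a sum of at most $M^3$ independent indicators, each of probability $O(h^3)$. Hence $\mathbb ED_c(u)^2\lesssim1$, and a Chernoff bound gives $\max_{c,u}D_c(u)=O_p(\log N)$.

Given the data, the probes are independent. By (4), the conditional variance of $\Psi$ is at most a constant times

$$\sum_c\gamma^2\vartheta^{-3}M^2\sum_uD_c(u)^2,$$

whose expectation is $\lesssim JM^3/\vartheta\lesssim N_*/\vartheta$. The conditional mean of $\Psi$ is $\Psi^A$ with $F_c(t-)$ replaced by the value at the left end of its window. By the variation bound in (4), this replacement costs

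$$O\big(JM\gamma\max_{c,u}D_c(u)\big)=O_p(J\vartheta\log N)=o_p(\sqrt{N_*}).$$

**Step 2: cancel the baseline hazard.** For a usable cell, let $\chi_c(t)$ indicate that fewer than $\gamma R_c$ members of $\mathcal R_c$ have left before age $t$. This process is predictable. Define

$$\xi_c=\sum_{i\in\mathcal R_c}\int_{(kh,(k+1)h]}\{\tilde X_i+\chi_c(t)F_c(t-)\}\,d\eta_i(t),$$

and put $\xi_c=0$ for other cells. If $w_c>0$, then $\chi_c\equiv1$, so (1) gives

$$A_c=S_c\{\Lambda_0((k+1)h)-\Lambda_0(kh)\}+\xi_c.$$

The increment of $\Lambda_0$ is common to a group, and $L_{e_g}\sum_{c\in g}w_cS_c=0$. Therefore

$$\Psi^A=\sum_gL_{e_g}\sum_{c\in g}w_c\xi_c .$$

**Step 3: make the weights predictable.** Define $\bar w_c$ like $w_c$, with $\mathbb E(G_c\mid\mathcal F_{kh})$ in place of $G_c$. Define $\bar e_g$ and $\bar\varepsilon_g$ using these weights, and put

$$\bar\Psi=\sum_gL_{\bar e_g}\sum_{c\in g}\bar w_c\xi_c .$$

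In sampled mode we take $e_g=\bar e_g=S_c^1/S_c^0$ whatever the weights. In pooled mode an undefined mean is set to zero.

Given $\mathcal F_{kh}$, the count $G_c$ of a usable cell is a known number plus at most $R_c$ independent indicators of probability $O(h)$. Writing $\|\cdot\|_{2,k}$ for the conditional $L^2$ norm,

$$\|w_c-\bar w_c\|_{2,k}\lesssim\frac{\sqrt{R_ch}}{\gamma R_c},\qquad\|\xi_c\|_{2,k}\lesssim\sqrt{R_ch}. \tag{6}$$

Now

$$\Psi^A-\bar\Psi=\sum_gL_{e_g}\sum_{c\in g}(w_c-\bar w_c)\xi_c-\sum_g(e_g-\bar e_g)\sum_{c\in g}\bar w_c\xi_c^0 .$$

By (6) and Cauchy–Schwarz, the first sum has expected norm $\lesssim JMh/\gamma\lesssim\sqrt{N_*}/\vartheta$.

The second sum vanishes in sampled mode. In pooled mode, let $W_g=\sum_{c\in g}\bar w_cR_c$, which we may assume positive. Orthogonality gives $\|\sum_c\bar w_c\xi_c^0\|_{2,k}\lesssim\sqrt{hW_g}$. By (3) and (6),

$$\|e_g-\bar e_g\|_{2,k}\lesssim\min\Big\{1,\frac{M\sqrt{nh}}{\gamma W_g}\Big\}\le\Big(\frac{M\sqrt{nh}}{\gamma W_g}\Big)^{1/2}.$$

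The product of these norms is $\lesssim(\sqrt{Mn}/\vartheta)^{1/2}\lesssim N^{1/4}/\sqrt\vartheta$. There are $M\lesssim N^{1/4}$ groups, so the second sum has expected norm $\lesssim\sqrt{N/\vartheta}=o(\sqrt{N_*})$.

**Step 4: compare martingales.** The difference $\bar\Psi-U$ is a sum of integrals against the $\eta_i$. For $i\in\mathcal R_c$, the predictable integrand on the bin is

$$(\bar w_c-1)(X_i-\bar e_g)+(\bar X_s(t)-\bar e_g)+O(\gamma).$$

Compare both $\bar X_s(t)$ and $\bar e_g$ with the mean of the group's full risk set at the start of the bin. By (3), $\|\bar X_s(t)-\bar e_g\|\lesssim\bar\varepsilon_g/R_g\le2$. The martingale isometry gives

$$\mathbb E\|\bar\Psi-U\|^2\lesssim h\,\mathbb E\sum_g\bar\varepsilon_g+\gamma^2N_*\lesssim N_*/\vartheta,$$

since the proof of (5) applies to $\bar\varepsilon_g$ in expectation. ∎

**Lemma B.3** (Derivative approximation). *$\sup_{\beta\in\mathcal B}\|\nabla\Psi(\beta)+H(\beta)\|=o_p(N_*)$.*

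*Proof.* Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_2$ collects the terms containing $F_c$. By (4), $\sup_{\mathcal B}\|\nabla\Psi_2\|\lesssim\gamma\sum_c\hat D_c$. Here $\hat D_c$ is $D_c$ with few batches and $M^2\vartheta^{-3}\sum_lD_c(u_l)$ with many. Its mean given the data is $D_c$, so this bound is $O_p(\gamma N_*)$.

Next, $-\nabla\Psi_1=\sum_g\sum_{c\in g}w_cD_cV_g$, where $V_g=\nabla e_g$ is the covariance under the weights defining $e_g$. As in Step 4, (3) gives $\|V_g-V_s(t)\|\lesssim\varepsilon_g/R_g$ throughout the bin. Thus

$$\sup_{\mathcal B}\|\nabla\Psi_1+H\|\lesssim\sum_g\sum_{c\in g}D_c\{1-w_c+\varepsilon_g/R_g\}.$$

Apply Bernstein's inequality given $\mathcal F_{kh}$ and take a union bound. With probability tending to one, $D_c\lesssim R_ch+\log N$ for every cell. The last display is then $\lesssim h\sum_g\varepsilon_g+JM\log N=o(N_*)$ by (5). ∎

**Lemma B.4** (The Cox score). *We have $U(\beta_0)=O_p(\sqrt{N_*})$. For some $c_1>0$, with probability tending to one, $H\succeq c_1N_*\mathrm{Id}$ on $\mathcal B$. In pooled mode, $H(\beta_0)/N-\mathcal I\xrightarrow{p}0$ and $(N\mathcal I)^{-1/2}U(\beta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.*

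*Proof.* The predictable variation $\Gamma$ of $U(\beta_0)$ is also the compensator of $H(\beta_0)$. The integrands are bounded, so $U(\beta_0)$ and $H(\beta_0)-\Gamma$ are $O_p(\sqrt{N_*})$. For a unit vector $v$,

$$v^\top\Gamma v=\sum_s\int_0^1\min_{|z|\le1}\sum_{i\in s}I_i(t)e^{X_i^\top\beta_0}(v^\top X_i-z)^2\,\lambda_0(t)\,dt. \tag{7}$$

Define $\Sigma_j$ by $v^\top\Sigma_jv=\min_{|z|\le1}\sum_{i\in j}I_i(t_0)(v^\top X_i-z)^2$. In either mode, (7) is $\gtrsim\Lambda_0(t_0)\sum_{j\text{ tracked}}v^\top\Sigma_jv$.

Given the entry dates, cohorts are fixed and subjects are independent. Each matrix $\sum_{i\in j}I_i(t_0)\tilde X_i\tilde X_i^\top$ is within $O(\sqrt n)$ of its conditional mean in $L^1$. Uniformly in $v$, therefore,

$$\sum_{\text{all }j}v^\top\Sigma_jv\ge\sum_i\min_z\mathbb E[I_i(t_0)(v^\top X_i-z)^2\mid E_i]-O_p(M\sqrt n)=Nv^\top\Sigma v-o_p(N).$$

Sampling without replacement gives

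$$\sum_{j\text{ tracked}}\Sigma_j=\frac J{2M}\sum_{\text{all }j}\Sigma_j+O_p(n\sqrt J).$$

Since $J\to\infty$, condition (C4) gives the lower bound on $H(\beta_0)$. It extends to $\mathcal B$ because changing $\beta$ changes the normalized risk weights by bounded factors.

In pooled mode, the average $N^{-1}\sum_iI_i(t)e^{X_i^\top\beta_0}\tilde X_i\tilde X_i^\top$ is within $O(N^{-1/2})$ of its mean in $L^1$, uniformly in $t$. So (7) yields $\mathbb E\|\Gamma/N-\mathcal I\|\lesssim N^{-1/2}$. By (C4), the eigenvalues of $\mathcal I$ are bounded away from zero.

Rebolledo's theorem states that a sequence of martingales is asymptotically normal at a fixed time if the predictable variations there converge in probability to a constant and the jumps vanish uniformly (Andersen et al., 1993, Theorem II.5.1). Apply it to $U(\beta_0)/\sqrt N$, whose jumps are at most $2/\sqrt N$, along subsequences on which $\mathcal I$ converges. ∎

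### B.2. Proof of Theorems 4.1 and 4.2

Lemma B.1 gives the memory bound. By Lemma B.4, with probability tending to one, $U$ has a unique root $\hat\beta$, and $\hat\beta-\beta_0=O_p(N_*^{-1/2})$. Lemmas B.1–B.3 give, uniformly on $\mathcal B$,

$$\|\tilde\Psi(\beta)-U(\beta)\|\le o_p(\sqrt{N_*})+o_p(N_*)\|\beta-\beta_0\|. \tag{8}$$

In particular, $\|\tilde\Psi(\tilde\beta)\|\le\|\tilde\Psi(\hat\beta)\|=o_p(\sqrt{N_*})$. Using (8) again,

$$c_1N_*\|\tilde\beta-\hat\beta\|\le\|U(\tilde\beta)\|\le o_p(\sqrt{N_*})+o_p(N_*)\|\tilde\beta-\hat\beta\|.$$

Hence $\tilde\beta-\hat\beta=o_p(N_*^{-1/2})$. Since $M=o(\mu\log N)$, the choice of $J$ gives

$$N_*\gtrsim N\min\{1,m/(\mu\log^{d+3}N)\}.$$

This proves Theorem 4.1.

If $m\ge\mu\log^{d+3}N$, the algorithm is eventually in pooled mode. Then $N_*\asymp N$ and $\hat\beta=\hat\beta_{\rm Cox}$. Because $H/N$ is uniformly Lipschitz on $\mathcal B$, Taylor expansion and Lemma B.4 give asymptotic normality. Applying (8) at $\tilde\beta$ and $\tilde\beta+N^{-1/2}\mathbf e_l$ gives $\tilde{\mathcal I}=H(\beta_0)/N+o_p(1)$. This proves Theorem 4.2. ∎

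### B.3. Proof of Theorem 4.3

Notation introduced in this subsection is local to it. We build models in which a small change in the risk sets exactly offsets a change in the hazard ratio. The sign of the coefficient is then encoded in a weak correlation between the dropout pattern and the baseline hazard. These are revealed at different dates, so the algorithm can compare them only through its memory.

**Lemma B.5** (Hadar et al., 2019, equation (10) and Theorems 4 and 5 of the arXiv version). *Two parties hold sign vectors $\epsilon$ and $B$. The coordinate pairs are i.i.d., with uniform marginals and correlation $r$. Fix a randomized interactive protocol whose transcript $\mathcal T$ has at most $k$ bits, and let $P_r$ be the law of $(\epsilon,\mathcal T)$. Then $\mathrm{KL}(P_r\|P_0)\le r^2k\log2$.*

The next lemma resembles the reduction to randomized response in Kairouz et al. (2015).

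**Lemma B.6** (Reduction to a noisy sign). *Let $Q^\pm$ be probability measures with average $\bar Q$. Let $0<\rho\le1$ and $\alpha=\bar Q(|\log(dQ^+/dQ^-)|>\rho)$. There are probability measures $R^\pm\ll\bar Q$ such that, for $\omega=\pm1$,*

$$\mathrm{TV}\Big(Q^\omega,\ \tfrac{1+\rho\omega}2R^++\tfrac{1-\rho\omega}2R^-\Big)\le\alpha .$$

*Proof.* Write $dQ^\pm=(1\pm\psi)\,d\bar Q$. Then $\int\psi\,d\bar Q=0$ and $|\psi|\le\min\{1,\frac12|\log(dQ^+/dQ^-)|\}$. Let $\psi'$ be $\psi\mathbf 1(|\psi|\le\rho/2)$ minus its $\bar Q$-mean. We have $|\psi'|\le\rho$ and $\int|\psi-\psi'|\,d\bar Q\le2\alpha$. Take $dR^\pm=(1\pm\psi'/\rho)\,d\bar Q$. The stated mixture has density $1+\omega\psi'$. ∎

*Proof of Theorem 4.3.* Let $X$ be uniform on $\{0,\mathbf e_1,\dots,\mathbf e_d\}$, and let $\beta_0=\sigma\delta\mathbf e_1$ for a uniform sign $\sigma$. Call subjects with $X=\mathbf e_1$ *exposed*.

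Suppose first that $\mu\le m\log^2N$. Take $E=1/4$, $C=1/2$ and $\lambda_0=1$, so that (C4) holds with $t_0=1/2$ for small $\kappa_d$. The two sample laws have divergence $O(N\delta^2)$. With $\delta$ a small multiple of $N^{-1/2}$, Pinsker's inequality gives the claim.

From now on let $\mu>m\log^2N$, and set

$$M=\lfloor\mu/8\rfloor,\qquad q=\frac1{4M},\qquad \delta=\frac{c_0}{\log N}\sqrt{\frac M{mN}},$$

where $c_0\le1$ is chosen below. Then $M\to\infty$ and $M^2\le\sqrt N$. Put $\ell=1/(2M)$ if $K=\infty$, and $\ell=4\lfloor K/(8M)\rfloor/K$ otherwise. Thus $1/(4M)\le\ell\le1/(2M)$, and no batch straddles a multiple of $\ell/4$.

**Step 1: a family of Cox models.** Let $E$ be uniform on $\{j\ell:1\le j\le M\}$, independently of $X$. Draw independent uniform signs $\epsilon_0,\dots,\epsilon_{M-1}$. On the $k$-th window $((k+\frac14)\ell,(k+\frac12)\ell)$, set

$$\lambda_0=\mathbf 1(\epsilon_k=1)/(2M\ell)\le2.$$

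Set $\lambda_0=0$ elsewhere on $[0,1]$. Everyone still at risk at age $M\ell$ is censored then. Unexposed subjects have no other censoring.

For $\omega\in\{-1,0,1\}$, put

$$p_\omega=1-\exp(-e^{\omega\delta}q/2),\qquad \delta_\omega=\log(p_\omega/p_0).$$

An exposed subject who reaches a window with $\epsilon_k=1$ fails in it with probability $p_\sigma$. Also $|\delta_\omega|\le\delta$, because $\log(1-e^{-x})$ has derivative in $(0,1)$ with respect to $\log x$.

Let $\tau=q/(8\log N)$, and note that $\delta=o(\tau)$. Independently of the signs, draw i.i.d. variables $\zeta_{jk}$ with density $f(z)\propto e^{-|z|/\tau}$ on $[-q/8,q/8]$. Define

$$\pi_k=1-2kq,\qquad Z_{jk}=\zeta_{jk}-\delta_{\sigma\epsilon_k},\qquad x_{jk}=(\pi_k-q/2)e^{Z_{jk}},$$

$$v_k=(\pi_k-q/2)p_0/q,\qquad V_{jk}=v_ke^{\zeta_{jk}}.$$

Since $|Z_{jk}|\le q/4$, we have $0\le\pi_k-x_{jk}\le q$. Also $v_ke^z\in[1/5,3/5]$ for $|z|\le q$. The construction gives the exact identity

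$$x_{jk}\,p_\sigma=qV_{jk}\quad\text{whenever }\epsilon_k=1, \tag{9}$$

whose right side does not involve $\sigma$.

For an exposed subject entering at $j\ell$, prescribe the following exit probabilities for $0\le k<M$. They are not conditional on survival.

| Exit | Age | Probability | Label |
|---|---|---|---|
| early dropout | $(k+\frac14)\ell$ | $\pi_k-x_{jk}$ | $(k,\mathsf A)$ |
| failure | in window $k$ | $qV_{jk}\mathbf 1(\epsilon_k=1)$ | $(k,\mathsf B)$ |
| middle dropout | $(k+\frac12)\ell$ | $q-qV_{jk}\mathbf 1(\epsilon_k=1)$ | $(k,\mathsf B)$ |
| late dropout | $(k+\frac34)\ell$ | $q-\pi_k+x_{jk}$ | $(k,\mathsf A)$ |

These probabilities arise from censoring that satisfies (C3). At each dropout age, give $C$ a discrete hazard equal to the listed probability divided by the mass not assigned to earlier exits. Draw $C$ independently of $T$ given $(E,X)$. By induction, the at-risk probability is $\pi_k$ at age $k\ell$ and $x_{jk}$ at the start of window $k$. Identity (9) then gives the listed failure probability.

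Thus every value of $(\sigma,\epsilon,\zeta)$ defines an i.i.d. model satisfying (C1)–(C3). Take $t_0=M\ell$. Given any $(E,X)$, a subject is at risk at $t_0$ with probability at least $1/2$. With prior probability $1-o(1)$, at least a quarter of the $\epsilon_k$ are positive, so $\Lambda_0(t_0)\ge1/32$. In that case (C4) holds for a constant $\kappa_d>0$.

**Step 2: shared randomness.** Each label in the table has probability exactly $q$, whatever the parameters. Let $n_{jk}$ count the exposed subjects with entry date $j\ell$ and label $(k,\mathsf B)$. Mark each independently with probability $V_{jk}$, *whatever the value of $\epsilon_k$*, and let $D_{jk}$ count the marks. If $\epsilon_k=1$, the marked subjects fail. All other subjects with label $(k,\mathsf B)$ are middle dropouts. This reproduces the table.

Give each marked subject a potential failure age. On the window rescaled to $[0,1]$, its density is proportional to $e^{-\theta y}$, with $\theta=e^{\sigma\delta}q/2$. Replace $\theta$ by $q/2$. This exponential family has variance at most $1/4$, so the total divergence caused is at most $N\delta^2q^2=o(1)$. The law of the experiment changes by $o(1)$ in total variation.

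Let $\Omega$ consist of:

- all subject numbers, entry dates, covariates, labels, marks and potential failure ages;
- unit exponential variables that determine the unexposed failure ages through $\Lambda_0$;
- the algorithm's seed and a supply of independent uniform variables.

The marks depend on $\zeta$ but not on $(\sigma,\epsilon)$. Hence $\Omega$ is independent of $(\sigma,\epsilon)$. Every record other than the early and late dropouts is a function of $(\Omega,\epsilon)$. The early and late dropouts for $(j,k)$ can be generated from $\Omega$ and $Z_{jk}$ alone.

Given $(\Omega,\sigma,\epsilon)$, the $Z_{jk}$ are independent. Their laws are $Q_{jk}^{\sigma\epsilon_k}$, where $Q_{jk}^\omega$ is the conditional law of $\zeta_{jk}-\delta_\omega$ given $(n_{jk},D_{jk})$.

**Step 3: each dropout pattern carries one noisy sign.** The count $n_{jk}$ is binomial with mean at most $N/(8M^2)$. Since $N/M^2\ge\sqrt N$, with probability $1-o(1)$ all these counts are at most $N/M^2$. Condition on such counts, fix $(j,k)$, and drop the double subscripts.

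The density of $Q^\omega$ at $z$ is proportional to $\phi(z+\delta_\omega)$, where

$$\phi(y)=f(y)(v_ke^y)^D(1-v_ke^y)^{n-D}.$$

The normalizing constant is the same for both signs. By the form of $f$ and Hoeffding's inequality, with probability $1-O(1/N)$,

$$|\zeta|\le q/8-2\delta\qquad\text{and}\qquad|D-nV|\le\sqrt{n\log N}.$$

On this event, for almost every $y$ within $2\delta$ of $\zeta$,

$$|(\log\phi)'(y)|\le\frac1\tau+\frac{|D-nv_ke^y|}{1-v_ke^y}\lesssim M\log N+\sqrt{n\log N}+n\delta\lesssim\frac{\sqrt N}M\log N .$$

The last step uses $M^2\le\sqrt N$ and $\sqrt n\,\delta\le1$. Consequently, for an absolute constant $C_1\ge1$ and under either sign, with probability $1-O(1/N)$,

$$\Big|\log\frac{dQ^+}{dQ^-}(Z)\Big|\le\rho:=C_1\delta\frac{\sqrt N}M\log N=\frac{C_1c_0}{\sqrt{mM}} .$$

Apply Lemma B.6 to each of the $M^2$ pairs $(j,k)$, conditionally on $\Omega$. Averaging over $\Omega$, the total variation cost is $O(M^2/N)+o(1)=o(1)$. We arrive at the following experiment $\mathbb Q_r$, with $r=\sigma\rho$:

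1. Draw $\Omega$ and $\epsilon$ independently.
2. Draw conditionally independent signs $B_{sk}$ with mean $r\epsilon_k$, for $1\le s<2M$ and $0\le k<M$.
3. Generate $Z_{jk}$ from $R_{jk}^{B_{j+k,k}}$, using uniform variables in $\Omega$, and form the stream as in Step 2.

The measures $R_{jk}^\pm$ depend only on $(k,n_{jk},D_{jk})$. The same recipe with $r=0$ defines $\mathbb Q_0$.

**Step 4: memory limits the usable correlation.** Fix $\Omega$. Give $\epsilon$ to Bob and $B_s=(B_{sk})_k$ to Alice. The four quarters of the calendar interval $(s\ell,(s+1)\ell]$ contain, in order:

1. early dropouts, which Alice can generate;
2. failures and middle dropouts, which Bob can generate;
3. late dropouts, which Alice can generate;
4. entries and terminal censorings, which Bob can generate.

Let $W_s$ be the algorithm's state at date $s\ell$. The state $W_1$ is determined by $\Omega$. Given $(\Omega,\epsilon)$, the states form a Markov chain. For $r=\pm\rho$, the chain rule shows that the divergence between the conditional laws of $(\epsilon,W_1,\dots,W_{2M})$ under $\mathbb Q_r$ and $\mathbb Q_0$ equals

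$$\sum_{s=1}^{2M-1}\mathbb E_r\,\mathrm{KL}\big(\mathbb Q_r(W_{s+1}\in\cdot\mid W_s,\epsilon)\,\big\|\,\mathbb Q_0(W_{s+1}\in\cdot\mid W_s,\epsilon)\big). \tag{10}$$

To bound the $s$-th term, consider this protocol. Bob samples $W_s$ from $\mathbb Q_r(W_s\in\cdot\mid\epsilon)$ and sends it to Alice. He uses this same kernel whether the actual correlation between $\epsilon$ and $B_s$ is $r$ or $0$. The parties then simulate the four quarters, passing the state after each of the first three.

The transcript has $4m$ bits. Together with $\epsilon$, it determines $(W_s,W_{s+1})$. The law of $(\epsilon,W_s)$ is the same at both correlations. By data processing and Lemma B.5, the $s$-th term of (10) is at most $4m\rho^2$. The whole sum is therefore at most $8mM\rho^2=8C_1^2c_0^2$.

Take $c_0=1/(40C_1)$ and average over $\Omega$. By Pinsker's inequality, the laws of $(\Omega,W_{2M})$ under $\mathbb Q_\rho$ and $\mathbb Q_{-\rho}$ are within $4C_1c_0=1/10$ in total variation. No records arrive after date $2M\ell$, so this pair determines $\check\beta$.

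Undoing the two approximations, every algorithm misidentifies $\sigma$ with probability at least $0.45-o(1)$ under the prior of Step 1. If $\|\check\beta-\beta_0\|<\delta$, the first coordinate of $\check\beta$ has sign $\sigma$. Models outside $\mathcal P_1$ have prior mass $o(1)$. Hence some $P\in\mathcal P_1$ satisfies $P(\|\check\beta-\beta_0\|\ge\delta)\ge1/3$. Since $M\ge\mu/16$, this proves the theorem. ∎

### B.4. Completed Records

Suppose completed records arrive in i.i.d. order. Pair consecutive records, and accumulate the pair-stratified Cox score at the nodes of Lemma B.1. One pending record is stored to $O(\log N)$ digits. Because the hazard is bounded, with probability $1-o(1)$ rounding changes no comparison involving a failure age. The state takes $O(\log^{d+1}N)$ bits.

The exact score at $\beta_0$ is a sum of bounded, centered i.i.d. terms. By (7), the expected information of a pair is at least a constant times

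$$\Lambda_0(t_0)\,\mathbb E\big[I_1(t_0)I_2(t_0)(X_1-X_2)(X_1-X_2)^\top\big]\succeq2\Lambda_0(t_0)\,P\{I(t_0)=1\}\,\Sigma\succeq\frac{2\kappa^2}{\bar\lambda}\,\mathrm{Id}.$$

The law of large numbers and the argument of Appendix B.2 now give error $O_p(N^{-1/2})$, uniformly over $\mathcal P_a$. ∎
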